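# Admissibility of the optimal expected-distance separating halfspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two populations in $\mathbb R^d$ may be separated by the halfspace that minimises the expected distance of the misclassified points. We ask when this halfspace is admissible, meaning that no other halfspace has a lower error probability in both classes. The shapes of the classes are fixed and mildly regular, while their positions, sizes and prior probabilities are arbitrary.

For a single norm, we prove that admissibility always holds if and only if, within each class, all one-dimensional projections have the same law up to a scale factor given by the dual norm. No symmetry is assumed, and no moment beyond the first. The characterization extends to two arbitrary gauges when the tails are light. It extends to all tails if admissibility is required of every halfspace that is efficient for the two expected distances.

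With finite variances, this leaves only elliptical classes with their Mahalanobis distances. Without them there are other solutions: the $\ell_p$ distance suits some pair of shapes exactly when $2\le p<\infty$. No polyhedral norm suits any.

**Keywords.** Separating halfspace, gauge distance, admissible linear rule, pseudo-isotropic distribution, halfspace depth.

## 1 Problem statement

Let $(X,Y)$ be a random vector in $\mathbb R^d\times\{-1,1\}$, $d\ge2$, where $Y=1$ stands for class $A$ and $Y=-1$ for class $B$. Let $\tau=\mathbb P[Y=1]\in(0,1)$. A *halfspace* $\sigma=(u,\beta)$, $u\ne0$, assigns $x$ to $A$ if $\langle u,x\rangle<\beta$, and to $B$ otherwise.

Extending a model of Mangasarian [11], Carrizosa and Plastria [5] charge a misclassified point its distance to the correct side, measured by a gauge $\gamma_A$ or $\gamma_B$ according to its class. A gauge $\gamma$ is a convex, positively homogeneous function, positive off the origin, and its dual is $\gamma^\circ(u)=\max\{\langle u,x\rangle:\gamma(x)\le1\}$. The mean charges are
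$$f_A(\sigma)=\frac{\mathbb E[(\langle u,X\rangle-\beta)^+\mid Y=1]}{\gamma_A^\circ(-u)},\qquad f_B(\sigma)=\frac{\mathbb E[(\beta-\langle u,X\rangle)^+\mid Y=-1]}{\gamma_B^\circ(u)}.$$
A halfspace is *optimal* if it minimises $\tau f_A+(1-\tau)f_B$, and *efficient* if it is Pareto minimal for $(f_A,f_B)$. No classification constraints are imposed here.

A classifier, however, is usually judged by its error probabilities
$$e_A(\sigma)=\mathbb P[\langle u,X\rangle\ge\beta\mid Y=1],\qquad e_B(\sigma)=\mathbb P[\langle u,X\rangle<\beta\mid Y=-1].$$
Call $\sigma$ *admissible* if no halfspace has both a strictly smaller $e_A$ and a strictly smaller $e_B$. This is a weak requirement, met by every minimiser of a weighted mean of the two errors. In [5] the distributions and the gauges are unrelated data. Our question is how they must be related for optimal halfspaces to be admissible.

We fix two random vectors $Z_A,Z_B$, the *shapes*. An *instance* consists of a prior $\tau$ and class distributions $m_A+s_AZ_A$ and $m_B+s_BZ_B$, with $m_A,m_B\in\mathbb R^d$ and $s_A,s_B>0$. Say that a convex function $F$ is *tame* at $y$ if $F(y+v)=F(y)+\langle\nabla F(y),v\rangle+O(\|v\|^2)$, where $\|\cdot\|$ is the Euclidean norm. Every shape $Z$ is required to satisfy the following.

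**Assumption 1** $\mathbb E\|Z\|<\infty$, $\mathbb EZ=0$, and every hyperplane has probability zero.

**Assumption 2** On the open set $O$ of those $(u,t)$, $u\neq0$, where $\mathbb P[\langle u,Z\rangle>t]\in(0,1)$, this probability is a $C^1$ function with negative derivative in $t$.

**Assumption 3** The function $\mathbb E(\langle u,Z\rangle-t)^+$ is tame at each $(u,t)\in O$, except possibly when $u$ lies in a countable union of proper linear subspaces.

**Remark 1** The assumptions hold for centred log-concave densities, including uniform densities on polytopes. They also hold for centred positive continuous densities that are $O(\|x\|^{-d-1-\delta})$ for some $\delta>0$. In both cases the moments of order at most two on a hyperplane vary continuously on $O$, so the function in Assumption 3 is $C^2$ there. The exceptional subspaces allow for independent stable coordinates, see Corollary 20. □

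**Definition 2** A gauge $\gamma$ *fits* a shape $Z$ if there is a real random variable $\zeta$ such that $\langle u,Z\rangle$ is distributed as $\gamma^\circ(u)\zeta$ for every $u$.

In that case $\gamma^\circ(u)$ is proportional to $\mathbb E|\langle u,Z\rangle|$, so $\gamma$ is a norm and $Z$ is symmetric. Such vectors are the multidimensional versions of Eaton [6], also called pseudo-isotropic; see [9].

We show that fitting is exactly the relation sought. This is Theorem 15 for a single norm, and Theorems 16 and 17 for two gauges.

Sufficiency is the easy half. It uses the standardisation by which Anderson and Bahadur [1] described the admissible linear rules for Gaussian classes. For convex losses in place of the error count, sufficient conditions for recovering the right direction appear in [10, 14], and worst-case bounds in [2, 3]. We know of no earlier necessary condition for the distance criterion.

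The obstacle to necessity is nonconvexity. A given hyperplane need not be optimal in any instance, so optimality conditions hold only on an unknown set of directions. We show that the optimal directions for one class, when the other shrinks to a point, are directions of linear regression for the other. We then play the two resulting inclusions against each other.

Section 2 derives optimality conditions, Section 3 contains the geometric argument, and Section 4 gives the characterizations. We freely use Rademacher's theorem, the differentiability properties of convex functions [13, §25], and the fact that Lipschitz maps between spaces of equal dimension preserve null sets.

## 2 Evaluation of errors and costs

Put $W_A=Z_A$, $W_B=-Z_B$, $N_A(u)=\gamma_A^\circ(-u)$ and $N_B(u)=\gamma_B^\circ(u)$. Subscripts are dropped when only one class is involved. Define
$$P(u,t)=\mathbb P[\langle u,W\rangle>t],\qquad L(u,t)=\mathbb E(\langle u,W\rangle-t)^+,\qquad c(u,t)=L(u,t)/N(u).$$
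For these functions $\nabla$ denotes the gradient in $u$. The function $L$ is convex. For $u\ne0$ it is $C^1$, with $\partial_tL=-P$ and $\nabla L=\mathbb E[W1_{\langle u,W\rangle>t}]$. On $O=\{u\ne0,\ 0<P<1\}$ set
$$a(u,t)=\frac{\nabla L-L\,\nabla N/N}{P},\qquad b(u,t)=-\frac{\nabla P}{\partial_tP},$$
where $a$ is defined only if $N$ is differentiable at $u$. Both are continuous on their domains. Geometrically, $a$ is the centroid of the misclassified mass after projection onto the hyperplane, and $b$ is the centroid of the section by the hyperplane.

After a translation and a dilation, $m_A=0$, $s_A=1$, $m_B=m$ and $s_B=\varepsilon$. With $t=\beta$ and $t+\varepsilon t'=\langle u,m\rangle$, we have
$$e_A=P_A(u,t),\quad e_B=P_B(u,t'),\quad f_A=c_A(u,t),\quad f_B=\varepsilon c_B(u,t').$$
For $w>0$ and a fixed $k\in\{1,2\}$, consider
$$\min\ c_A(u,t)+\varepsilon w\,c_B(u,t')^k\quad\text{s.t.}\quad t+\varepsilon t'=\langle u,m\rangle,\ u\ne0. \tag{1}$$
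Normalising $B$ instead of $A$ gives the same problem with the classes exchanged. Minimisers exist, since $u$ may be normalised and $L(u,t)\ge(-t)^+$. For $k=1$ they are the optimal halfspaces, with $w=(1-\tau)/\tau$. For $k=2$ they are efficient. Varying $t$ gives the balancing equation (compare [5])
$$\frac{P_A(u,t)}{N_A(u)}=w\,h(u,t'),\qquad\text{where } h=\frac{k\,c_B^{k-1}P_B}{N_B}. \tag{2}$$
A minimiser is *interior* if $(u,t)\in O_A$ and $(u,t')\in O_B$.

We also need two problems for one class:
$$V(m)=\min_{u\ne0}c(u,\langle u,m\rangle),\qquad \Delta(m)=\min_{u\neq0}P(u,\langle u,m\rangle).$$
The second is Tukey's halfspace depth, see [12]. The set $\Omega=\{V>0\}=\{\Delta>0\}$ is an open convex neighbourhood of $0$. For $m\in\Omega$, every $(u,\langle u,m\rangle)$ lies in $O$.

**Lemma 3** *Let $(u,t,t')$ be an interior minimiser of (1).*

1. *$N_A$ and $N_B$ are differentiable at $u$, and $m=a_A(u,t)+\varepsilon a_B(u,t')$.*
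2. *If $L_A$ is tame at $(u,t)$ and $L_B$ at $(u,t')$, then $N_A$ and $N_B$ are tame at $u$.*
3. *If the minimiser is admissible, then $m=b_A(u,t)+\varepsilon b_B(u,t')$.*

*For $m\in\Omega$, parts 1 and 2 also hold, without the second class, for any $u$ attaining $V(m)$. If $u$ attains $\Delta(m)$, then $m=b(u,\langle u,m\rangle)$.*

**Proof.** Choose subgradients $n_i\in\partial N_i(u)$, $i=A,B$, and replace each $N_i$ by its minorant $\langle n_i,\cdot\rangle$. Near the minimiser, the new objective is $C^1$ and no smaller than the old one, with equality at the minimiser. It therefore has a local minimum there. The Lagrange conditions give the formula of part 1 with $n_i$ in place of $\nabla N_i$. Since $L_A,L_B>0$, this formula determines each $n_i$ once the other is fixed. Hence both are unique.

For part 2, move to $(u+v,t+\langle v,m\rangle,t')$ and put $r_i=N_i(u+v)-\langle n_i,u+v\rangle\ge0$. The new objective changes by $O(\|v\|^2)$. The old one lies below it by at least a positive constant times $r_A+r_B$. Minimality gives $r_i=O(\|v\|^2)$.

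For part 3, regard $e_A,e_B$ as functions of $(u,t)$. Their gradients are positive multiples of $(b_A,-1)$ and $-(m-\varepsilon b_B,-1)$. Unless these two vectors are opposite, some direction decreases both errors.

The statements for $V$ have the same proofs. The last statement is the stationarity condition $\nabla P+m\,\partial_tP=0$. □

The next lemma borrows the contact-set idea of the Alexandrov–Bakelman–Pucci estimate [4].

**Lemma 4**

1. *For almost every $(m,\varepsilon,w)$, every interior admissible minimiser of (1) satisfies $a_B(u,t')=b_B(u,t')$.*
2. *If $\Xi\subset\mathbb R^d$ is a null cone, then for almost every $m\in\Omega$ no $u\in\Xi$ attains $V(m)$.*

**Proof.** We first discard the exceptional directions of Assumption 3. Fix $\varepsilon,w$ and a vector $z\neq0$. Suppose that $m_1-m_2$ is parallel to $z$, and that both problems have an interior minimiser with $u\perp z$. Each of these minimisers is feasible for the other problem, with the same value, so it is optimal for both. Lemma 3 gives $m_1=m_2$. The parameters having such a minimiser form a $\sigma$-compact set, which is therefore null by Fubini's theorem. By Lemma 3, we may thus consider only minimisers at which $L_A,L_B,N_A,N_B$ are tame.

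Next, the tame points of a convex function $F$ form a countable union of sets on which $\nabla F$ is Lipschitz. Indeed, suppose that at both $y$ and $y'$ the remainder is at most $j\|v\|^2$ for $\|v\|\le1/j$, and that $\delta=\|y-y'\|\le1/(2j)$. For $\|v\|=\delta$,
$$F(y')+\langle\nabla F(y'),v\rangle\le F(y'+v)\le F(y)+\langle\nabla F(y),y'-y+v\rangle+4j\delta^2.$$
The right side is at most $F(y')+\langle\nabla F(y),v\rangle+4j\delta^2$. Hence $\|\nabla F(y')-\nabla F(y)\|\le4j\delta$.

Normalise $\|u\|=1$. Lemma 3(1) and (2) express $(m,\varepsilon,w)$ as a function of $(u,t,t',\varepsilon)$. Both spaces have dimension $d+2$. On the tame points this function is Lipschitz on countably many pieces, so it preserves null sets. An admissible minimiser satisfies
$$(a_A-b_A)(u,t)+\varepsilon\,(a_B-b_B)(u,t')=0.$$
For each $(u,t,t')$ with $a_B\ne b_B$, at most one $\varepsilon$ solves this equation. These quadruples form a null set, which proves part 1.

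For part 2, discard exceptional directions in the same way. Then apply the map $(u,t)\mapsto a(u,t)$ to the tame points with $u\in\Xi$, $\|u\|=1$. □

## 3 General properties

### 3.1 Directions of linear regression

Let $R$ be the set of $u\neq0$ for which
$$\mathbb E[W\mid\langle u,W\rangle]=\langle u,W\rangle\,\xi(u)$$
for some vector $\xi(u)$. The norm $S(u)=\mathbb E|\langle u,W\rangle|$ is $C^1$ off the origin, and $\xi=\nabla S/S$ on $R$. Testing against bounded continuous functions of $\langle u,W\rangle$ shows that $R$ is closed in $\mathbb R^d\setminus\{0\}$. It is also invariant under nonzero scalars. We call $R$ *full* if it equals $\mathbb R^d\setminus\{0\}$.

**Lemma 5** *Let $N$ be differentiable at $u$. If $a(u,t)=b(u,t)$ whenever $(u,t)\in O$, then $u\in R$. If $u\in R$, then on $O$*
$$b=t\,\xi(u),\qquad a-b=\frac LP\Big(\xi(u)-\frac{\nabla N(u)}{N(u)}\Big). \tag{3}$$

**Proof.** For any vector $\xi$, put
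$$\psi(t)=\mathbb E[(W-\langle u,W\rangle\xi)1_{\langle u,W\rangle>t}]=\nabla L-(L+tP)\xi .$$
The regression is linear with slope $\xi$ if and only if $\psi\equiv0$. On $O$ we have $\partial_t\nabla L=-\nabla P$, so $\psi'=(b-t\xi)\,\partial_tP$. This gives (3).

Now take $\xi=\nabla N/N$, so that $\psi=P(a-t\xi)$. If $a=b$, then $\psi/P$ is constant on the interval where $0<P<1$. At the lower end of this interval, $P\to1$ and $\psi\to0$. Hence $\psi\equiv0$. □

The link between linear regression and symmetry is classical [7, 8]. We need the following form of it.

**Lemma 6**

1. *If $\Xi$ is a null cone, so is $\{u\in R:\xi(u)\in\Xi\}$.*
2. *$R$ is full if the lines $\mathbb R\xi(u)$, $u\in R$, have dense union. It is also full if $W$ is bounded and $R$ is not null.*
3. *If $R$ is full, the law of $\langle u,W\rangle/S(u)$ does not depend on $u$.*

**Proof.** The function $M(u)=\mathbb E\sqrt{1+\langle u,W\rangle^2}$ is even, convex and $C^1$, with bounded gradient. It is strongly convex on bounded sets, because the part of the expectation over $\|W\|\le r$ is so for large $r$. Let $D=\{M\le2\}$. There is thus a $\kappa>0$ such that
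$$\langle n(v_1),v_1-v_2\rangle\ge\kappa\|v_1-v_2\|^2\qquad(v_1,v_2\in\partial D), \tag{4}$$
where $n(v)$ is the outer unit normal. Adding (4) to its counterpart for $v_2$ shows that $n(v)\mapsto v$ is a Lipschitz map of the unit sphere onto $\partial D$. For $u\in R$, the gradient $\nabla M(u)$ is a positive multiple of $\xi(u)$. Part 1 and the first claim of part 2 follow.

Let $W$ be bounded, with covariance matrix $\Sigma$. By polynomial approximation, $u\in R$ if and only if
$$\langle u,\Sigma u\rangle\,\mathbb E[\langle u,W\rangle^jW]=\mathbb E[\langle u,W\rangle^{j+1}]\,\Sigma u\qquad(j=0,1,\dots).$$
These identities are polynomial in $u$. If they hold on a set of positive measure, they hold everywhere.

Finally, if $R$ is full, the gradient of the characteristic function of $W$ is a complex multiple of $\nabla S$ at every $u\neq0$. The level sets of $S$ are connected $C^1$ hypersurfaces, so the characteristic function depends only on $S$. □

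Whenever the conclusion of part 3 holds, $D$ is a ball of $S$, and so the balls of $S$ satisfy (4).

### 3.2 Halfspaces through a given point

The function $V$ is Lipschitz and quasiconcave, and $\Delta$ is locally Lipschitz on $\Omega$. The choice $u=m$ gives
$$V(m)\le\text{const}\cdot\mathbb E(\|W\|-\|m\|)^+, \tag{5}$$
so $V$ vanishes at infinity. If $m\in\Omega$ and $u$ attains $V(m)$, then
$$\langle u,y-m\rangle>0\ \Longrightarrow\ V(y)<V(m). \tag{6}$$
The same holds with $\Delta$ in place of $V$.

Call $m\in\Omega$ *regular* if $V$ is differentiable there. For any $u$ attaining $V(m)$, the function $y\mapsto c(u,\langle u,y\rangle)$ touches $V$ from above at $m$. Hence, at a regular point,
$$\nabla V(m)=-P(u,\langle u,m\rangle)\,u/N(u).$$
There is therefore just one minimiser $u(m)$ with $N(u(m))=1$, and it depends continuously on the regular point $m$. Let $U$ be the closure of the set of all $u(m)$, and let $K=\operatorname{conv}U$.

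**Definition 7** A class is *concordant* if, for every $m\in\Omega$, some $u$ attains both $V(m)$ and $\Delta(m)$.

In a concordant class the level sets of $V$ are parallel to each other, in the following sense.

**Lemma 8** *For a concordant class, there are $s^*\in(0,\infty]$, a convex $C^1$ function $G$ on $[0,s^*)$ decreasing to $0$, and a function $g:\Omega\to[0,s^*)$, such that $V=G\circ g$, $\Delta=-G'\circ g$, and the following hold.*

1. *$\nabla g(m)=u(m)$ at regular points, $0\in\operatorname{int}K$, and*
$$g(y)-g(m)\le\max_{u\in K}\langle u,y-m\rangle\le N^\circ(y-m). \tag{7}$$
2. *Let $m$ be regular and $0\le s<s^*-g(m)$. There is a point $y$ with $N^\circ(y-m)\le s$ and $g(y)=g(m)+s$. Only the ray of $u(m)$ attains $V(y)$.*
3. *If $s^*=\infty$, then $\Omega=\mathbb R^d$. Otherwise $W$ is bounded.*

**Proof.** Let $0<\alpha<\max V$. By (6), $\{V=\alpha\}$ is the boundary of the convex body $\{V\ge\alpha\}$, hence a connected Lipschitz hypersurface. At almost every point $m$ of it, there is a tangent hyperplane and the restriction of $\Delta$ is differentiable. A common minimiser $u$ at $m$ is normal to the hypersurface by (6). Also $\Delta(y)\le P(u,\langle u,y\rangle)$, with equality at $y=m$. The tangential derivative of $\Delta$ thus vanishes almost everywhere, and $\Delta$ has a constant value $\pi(\alpha)$ on $\{V=\alpha\}$.

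Moving from $m$ in the direction $u$ shows that $\pi$ is increasing. By (6), maximisers of $V$ are limits of other points, so $\Delta=\pi(V)$ extends to all of $\Omega$. Continuity of $\Delta$ and compactness of the sets $\{V\ge\alpha\}$ make $\pi$ continuous. Define
$$g(m)=\int_{V(m)}^{\max V}\frac{d\alpha}{\pi(\alpha)},\qquad s^*=\int_0^{\max V}\frac{d\alpha}{\pi(\alpha)}.$$
Then $V=G\circ g$, where $G'=-\pi(G)$, so $G$ is convex.

The function $g$ is locally Lipschitz, with gradient $u(m)$ at regular points. This gives (7). On every ray from $0$ it takes values above $g(0)$, so $0\in\operatorname{int}K$. If $s^*=\infty$, then (7) prevents $V$ from reaching $0$, and $\Omega=\mathbb R^d$. If $s^*<\infty$, we put $g=s^*$ off $\Omega$ and $G(s^*)=0$. Then (7) and $V=G\circ g$ hold on all of $\mathbb R^d$.

For part 2, let $\varphi(s)=\max\{g(y):N^\circ(y-m)\le s\}$. This function is continuous and at most $g(m)+s$. Take a maximiser $y$, a common minimiser $v$ at $y$ with $N(v)=1$, and $n$ with $N^\circ(n)=\langle v,n\rangle=1$. As $r\downarrow0$,
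$$V(y+rn)\le c(v,\langle v,y\rangle+r)=V(y)-r\Delta(y)+o(r).$$
Thus $g(y+rn)\ge g(y)+r-o(r)$. The lower right derivative of $\varphi$ is therefore at least $1$, and $\varphi(s)=g(m)+s$. By (7), $g(y+z)\le g(m+z)+s$, that is,
$$g(y+z)-g(y)\le g(m+z)-g(m)\qquad(z\in\mathbb R^d). \tag{8}$$
If $v$ attains $V(y)$ and $\langle v,z\rangle>0$, then (6) and (8) give $g(m+rz)>g(m)$ for all $r>0$. Hence $\langle u(m),z\rangle\ge0$, and $v$ is a positive multiple of $u(m)$.

Since $\langle u(m),y-m\rangle\le s$, we obtain
$$L\big(u(m),\langle u(m),m\rangle+s\big)\le G(g(m)+s). \tag{9}$$
If $s^*<\infty$, it follows that each $\langle u(m),W\rangle$ is bounded above. Finitely many $u(m)$ positively span $\mathbb R^d$, so $W$ is bounded. □

**Lemma 9** *If a class is concordant and $W$ is unbounded, then almost every $u\in R$ is a positive multiple of a point of $U$.*

**Proof.** Here $s^*=\infty$. We first show that the convex sets $K_s=\{v:L(v,s)\le G(s)\}$ approach $K$ as $s\to\infty$.

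For $u=u(m)$, $0<\lambda<1$ and large $s$, (9) gives
$$L(\lambda u,s)=\lambda L(u,s/\lambda)\le G\big(g(m)-\langle u,m\rangle+s/\lambda\big)\le G(s).$$
Each interior point of $K$ is a convex combination of finitely many such $\lambda u$, so it lies in $K_s$ for large $s$.

If $v\notin K$, choose $x$ with $\max_{u\in K}\langle u,x\rangle=1<\mu=\langle v,x\rangle$. By (7),
$$P(v,\mu r)\ge\Delta(rx)\ge-G'(g(0)+r)\qquad(r>0).$$
Integration gives $L(v,s)\ge\mu\,G(g(0)+s/\mu)$. Hence $v\notin K_s$ for large $s$.

Now let $u\in R\cap\partial K$. Its ray leaves $K_s$ at a point $\lambda_su$, and $\lambda_s\to1$. Since $u\in R$, the gradient $\nabla L(\lambda_su,s)$ is a positive multiple of $\xi(u)$. Thus $\lambda_su$ maximises $\langle\xi(u),\cdot\rangle$ on $K_s$, and in the limit $u$ maximises it on $K$.

For $\xi$ outside a null cone, the support function of $K$ is differentiable at $\xi$. The maximiser is then unique, hence extreme, hence in $U$. Lemma 6(1) completes the proof. □

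**Lemma 10** *If a class is concordant and $R$ is full, then its gauge fits its shape, and $U=\{N=1\}$.*

**Proof.** Fix $u$ with $N(u)=1$, and take $m=r\nabla S(u)\in\Omega$ with $r>0$ small. By Lemma 6(3), $P(v,\langle v,m\rangle)$ is a strictly decreasing function of $\langle v,m\rangle/S(v)$. By (4), only the ray of $u$ maximises this ratio. Concordance forces $u$ to attain $V(m)$ as well.

By Lemma 3, $N$ is differentiable at $u$ and $a=m=b$ at $(u,\langle u,m\rangle)$. Then (3) gives $\nabla N/N=\nabla S/S$ at $u$. So $N/S$ is constant, and the gauge fits.

If regular points $m_j$ tend to $m$, every cluster point of $u(m_j)$ attains $\Delta(m)$, and so equals $u$. Hence $u\in U$. □

### 3.3 The two classes together

**Theorem 11** *Suppose that both classes are concordant, that $U_A\subset R_B$, and that $U_B\subset R_A$. Then each gauge fits the shape of its class.*

**Proof.** If one of $R_A,R_B$ is full, then Lemma 10 and the inclusions make the other full, and both gauges fit. It suffices to show that one of them is full.

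By Lemma 4(2) and $U_A\subset R_B$, the cone $R_B$ is not null. If $W_B$ is bounded, then $R_B$ is full by Lemma 6(2).

Otherwise, Lemma 9 and $U_B\subset R_A$ show that $R_B\setminus R_A$ is a null cone. By Lemma 4(2), for almost every $m\in\Omega_A$ the direction $u=u_A(m)$ lies in $R_A$. It attains $\Delta_A(m)$, so Lemma 3 and (3) give
$$m=b_A(u,\langle u,m\rangle)=\langle u,m\rangle\,\xi_A(u).$$
Since $\Omega_A$ is a neighbourhood of $0$, the lines $\mathbb R\xi_A(u)$, $u\in R_A$, have dense union. By Lemma 6(2), $R_A$ is full. □

## 4 Admissibility properties

We begin with sufficiency.

**Theorem 12** *If each gauge fits the shape of its class, then in every instance all efficient halfspaces, and in particular all optimal ones, are admissible.*

**Proof.** With $z=(\beta-\langle u,m_A\rangle)/(s_A\gamma_A^\circ(u))$, we have
$$e_A=\mathbb P[\zeta_A>z],\qquad f_A=s_A\int_z^\infty\mathbb P[\zeta_A>r]\,dr.$$
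A halfspace with strictly smaller $e_A$ thus has strictly smaller $f_A$. The same holds for $B$. □

For the converse, consider the hypothesis

$(H_k)$ *For all $(m,\varepsilon,w)$, problem (1) has an admissible minimiser, and the same holds with the classes exchanged.*

We let class $B$ shrink to a point. Call a weight $w$ *exact* at $y\in\Omega_A$ if
$$V_A(y+z)+wN_B^\circ(z)>V_A(y)\qquad\text{for all }z\ne0. \tag{10}$$

**Lemma 13** *Let $y\in\Omega_A$ and $w>0$. If $k=1$, assume that $w$ is exact at $y$. Let $(u_j,t_j,t_j')$, with $N_A(u_j)=1$, be minimisers of (1) for parameters $(m_j,\varepsilon_j,w_j)\to(y,0,w)$.*

*Then, along a subsequence, $u_j\to u$ and $t_j\to\langle u,y\rangle$, where $u$ attains $V_A(y)$. If moreover*
$$P_A(u,\langle u,y\rangle)=w\,h(u,t')\quad\text{with }(u,t')\in O_B, \tag{11}$$
*then $t_j'\to t'$ along this subsequence.*

**Proof.** Taking a direction that attains $V_A(y)$, with $t'=0$, shows that the optimal values have upper limit at most $V_A(y)$. They are at least
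$$c_A(u_j,t_j)+w_j\varepsilon_j^{1-k}\left(\frac{(t_j-\langle u_j,m_j\rangle)^+}{N_B(u_j)}\right)^k .$$
So $t_j$ is bounded, and we may assume $(u_j,t_j)\to(u,t)$.

We claim that $t\le\langle u,y\rangle$. This is clear for $k=2$. If it failed for $k=1$, a vector $z$ with $\langle u,z\rangle=N_B(u)N_B^\circ(z)=t-\langle u,y\rangle$ would violate (10). Hence
$$V_A(y)\ge c_A(u,t)\ge c_A(u,\langle u,y\rangle)\ge V_A(y).$$
The middle inequality is strict unless $t=\langle u,y\rangle$, which proves the first assertion.

The second follows from (2), since $h$ is continuous, nonincreasing in $t'$, and strictly decreasing in $t'$ on $O_B$. □

**Lemma 14** *Under $(H_k)$ both classes are concordant. Furthermore $U_A\subset R_B$, provided that $k=2$, or that $k=1$ and the following holds.*

$(E)$ *For every regular $m\in\Omega_A$ and every $\theta\in(0,1)$, there is a $y\in\Omega_A$ such that only the ray of $u=u_A(m)$ attains $V_A(y)$, and $w=\Delta_A(y)N_B(u)/\theta$ is exact at $y$.*

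**Proof.** Let $y\in\Omega_A$. Since $V_A$ is Lipschitz, we can take $w$ so large that it is exact at $y$ and that $wh(u,0)>1$ whenever $N_A(u)=1$. Then (11) is solvable for each such $u$. Apply Lemma 13 to admissible minimisers. Their errors tend to $P_A(u,\langle u,y\rangle)$ and $P_B(u,t')>0$.

If $u$ did not attain $\Delta_A(y)$, there would be $v$ and $\eta>0$ with $P_A(v,\langle v,y\rangle-\eta)<P_A(u,\langle u,y\rangle)$. The halfspace $(v,\langle v,y\rangle-\eta)$ has $e_B\to0$. For large $j$ it would improve both errors, contrary to admissibility. So $A$ is concordant, and by symmetry so is $B$.

By Lemma 4(2), for almost every regular $m$ the gauge $N_B$ is differentiable at $u=u_A(m)$. Fix such an $m$, and any $t'$ with $(u,t')\in O_B$. If $k=2$, take $y=m$ and define $w$ by (11). If $k=1$, take $y$ and $w$ from $(E)$ with $\theta=P_B(u,t')$. Again (11) holds.

Choose parameters tending to $(y,0,w)$ outside the null set of Lemma 4(1), and choose admissible minimisers for them. By Lemma 13, a subsequence tends to $(u,\langle u,y\rangle,t')$. These minimisers are eventually interior, so they satisfy $a_B=b_B$. In the limit, $a_B(u,t')=b_B(u,t')$.

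As $t'$ was arbitrary, Lemma 5 gives $u\in R_B$. Such $u$ are dense in $U_A$, and $R_B$ is closed. □

To verify $(E)$, we use the functions $g,G$ of Lemma 8 for class $A$. Convexity of $G$ gives
$$V_A(y+z)\ge V_A(y)-\Delta_A(y)\big(g(y+z)-g(y)\big).$$
For the weight in $(E)$, inequality (10) therefore holds at $z$ as soon as
$$g(y+z)-g(y)<N_B(u)N_B^\circ(z)/\theta. \tag{12}$$

### 4.1 Single-norm case

**Theorem 15** *Let $\gamma_A$ and $\gamma_B$ be positive multiples of one norm $\nu$. The following are equivalent.*

1. *Every instance has an admissible optimal halfspace.*
2. *In every instance, every optimal halfspace is admissible.*
3. *The norm $\nu$ fits both $Z_A$ and $Z_B$.*

**Proof.** By Theorem 12 and the existence of optima, only $1\Rightarrow3$ needs proof. Statement 1 gives $(H_1)$, so both classes are concordant.

Since $N_B$ is proportional to $N_A$, we have $N_B(u)N_B^\circ(z)=N_A^\circ(z)$ whenever $N_A(u)=1$. By (7), inequality (12) holds for all $z\neq0$. Thus $(E)$ holds with $y=m$, and Lemma 14 gives $U_A\subset R_B$. By symmetry $U_B\subset R_A$, and Theorem 11 applies. □

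### 4.2 Two arbitrary gauges

**Theorem 16** *For arbitrary gauges, every efficient halfspace of every instance is admissible if and only if $\gamma_A$ fits $Z_A$ and $\gamma_B$ fits $Z_B$. In particular, this never happens when one of the gauges is asymmetric.*

**Proof.** Admissibility of the efficient halfspaces implies $(H_2)$. Apply Lemma 14 in both orders of the classes, and then Theorem 11. The converse is Theorem 12. □

With light tails, the optimal halfspaces alone force the same conclusion.

**Theorem 17** *Suppose that each class, with shape $Z$ and gauge $\gamma$, satisfies one of the following conditions:*

(i) *$\mathbb E\,e^{\lambda\|Z\|}<\infty$ for all $\lambda>0$;*

(ii) *all moments of $Z$ are finite, and $\gamma$ is differentiable off the origin.*

*Then every instance has an admissible optimal halfspace if and only if $\gamma_A$ fits $Z_A$ and $\gamma_B$ fits $Z_B$.*

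**Proof.** As in Theorem 15, it suffices to verify $(E)$ under $(H_1)$. Fix a regular $m$, $u=u_A(m)$ and $\theta$. Let $y=y_s$ be the point of Lemma 8(2), and put
$$\ell(s)=\frac{V_A(y)}{\Delta_A(y)}=-\frac{G}{G'}\big(g(m)+s\big).$$
Inequality (10) is automatic when $wN_B^\circ(z)>V_A(y)$. We therefore need an $s$ for which (12) holds on
$$0<N_B^\circ(z)\le\theta\,\ell(s)/N_B(u). \tag{13}$$

*Case (i).* By (8), uniformly in $s$,
$$g(y+z)-g(y)\le\langle u,z\rangle+o(\|z\|)\le N_B(u)N_B^\circ(z)+o(\|z\|).$$
So (12) holds on (13) once $\ell(s)$ is small enough. If $\ell$ were bounded away from zero, $G$ would be bounded below by an exponential function. Then $s^*=\infty$, and by (7) the function $V_A$ would decay at most exponentially. This contradicts (5) and (i).

*Case (ii).* We may assume that $W_A$ is unbounded, so $s^*=\infty$. If $\ell(s)/s$ were bounded away from zero for large $s$, then $G$, and hence $V_A$, would decay at most like a power. This contradicts (5). So we may let $s\to\infty$ along a sequence with $\ell(s)=o(s)$.

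Let $y'$ be within $O(\ell(s))$ of $y$, and let $v$ attain $V_A(y')$, with $N_A(v)=1$. By (7), $s_1=g(y')-g(m)=s+o(s)$. Take $n$ with $N_A^\circ(n)=\langle v,n\rangle=1$. Then $g(m+s_1n)\le g(y')$, so (6) gives $\langle v,y'-m\rangle\ge s_1$. Hence $\langle v,y-m\rangle\ge s-o(s)$.

This applies in particular to $y'=y$ and $v=u$. Since $N_A^\circ(y-m)\le s$, we get $N_A(u+v)\ge2-o(1)$. The unit ball of $N_A$ is strictly convex, because $\gamma_A$ is differentiable. Therefore $v\to u$, uniformly in $y'$.

Almost everywhere $v=\nabla g(y')$. Hence $g(y+z)-g(y)\le\langle u,z\rangle+o(1)\|z\|$ on (13), which gives (12) for large $s$. □

**Remark 18** Condition (i) covers bounded shapes and finite Gaussian mixtures, with any gauge. Condition (ii) covers log-concave shapes with smooth gauges. For two unrelated gauges outside these conditions, we have not settled whether "efficient" can be replaced by "optimal" in Theorem 16. □

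### 4.3 Which distances can be used

**Corollary 19** *In the setting of Theorem 15 or Theorem 17, let the shapes have finite covariance matrices $\Sigma_A,\Sigma_B$. Every instance has an admissible optimal halfspace if and only if, for $i=A,B$, the vector $\Sigma_i^{-1/2}Z_i$ is rotation invariant and $\gamma_i(x)$ is proportional to $\langle x,\Sigma_i^{-1}x\rangle^{1/2}$.*

*In particular, if the supports of the shapes are polytopes, then for any two gauges there is an instance with no admissible optimal halfspace.*

**Proof.** If $\gamma$ fits $Z$, taking variances shows that $\gamma^\circ(u)^2$ is proportional to $\langle u,\Sigma u\rangle$. For this gauge, fitting says precisely that $\Sigma^{-1/2}Z$ has a radial characteristic function. A bounded support then has an ellipsoid as its convex hull. □

**Corollary 20** *Let both classes be measured by the $\ell_p$ norm, $1\le p\le\infty$. Shapes for which every instance has an admissible optimal halfspace exist if and only if $2\le p<\infty$. For a polyhedral norm, no such shapes exist.*

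**Proof.** Let $1/p+1/q=1$. If $2\le p<\infty$, then $1<q\le2$. Take $Z$ with independent, identically distributed, symmetric $q$-stable coordinates. It has a finite mean, and $\langle u,Z\rangle$ is distributed as $\|u\|_qZ_1$. Since $Z_1$ has a positive smooth density, Assumptions 1–3 hold, with the coordinate hyperplanes as exceptional subspaces. Theorem 12 applies.

Conversely, by Theorem 15 the norm must fit a shape, so the balls of its dual satisfy (4). This excludes all polyhedral norms, and with them $p=1$ and $p=\infty$. If $1<p<2$, then $q>2$. For $v_1=(1,0,\dots,0)$ and $v_2=((1-r^q)^{1/q},r,0,\dots,0)$, the left side of (4) is of order $r^q$ as $r\downarrow0$, while the right side is of order $r^2$. So (4) fails. □
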